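# The best speed of the Parzen–Rosenblatt estimator for expanding maps of the circle

Claude

*Autonomous unpublished manuscript*

**Résumé**

On fixe sur le cercle une densité de classe $C^2$, strictement positive et non constante. On considère les revêtements $C^1$ de degré au moins deux qui la préservent et dont la dérivée admet un module de continuité en $O(|\log u|^{-\alpha})$. Le long d'une trajectoire stationnaire, la borne supérieure des exposants $\beta$ pour lesquels l'estimateur de Parzen–Rosenblatt à noyau uniforme peut atteindre un risque quadratique intégré en $O(n^{-\beta})$ vaut $\max\{4/5,\,4(1-\alpha)/3\}$. Pour $\alpha<1/2$, la borne correspondante pour la discrépance en moyenne quadratique vaut $1-\alpha$.

**Abstract**

Fix a positive, non-constant $C^2$ density on the circle. Consider the $C^1$ covering maps of degree at least two which preserve it and whose derivative has modulus of continuity $O(|\log u|^{-\alpha})$. We ask for which $\beta$ the Parzen–Rosenblatt estimator with uniform kernel can have mean integrated squared error $O(n^{-\beta})$ along a stationary trajectory of such a map. The supremum of these exponents is $\max\{4/5,\,4(1-\alpha)/3\}$, so the i.i.d. exponent can be exceeded exactly when $\alpha<2/5$. For $\alpha<1/2$, the corresponding supremum for the root mean square discrepancy is $1-\alpha$.

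MOTS-CLÉS : Estimation de densité, Applications dilatantes, Discrépance, $g$-mesures.

KEYWORDS : Density estimation, Expanding maps, Discrepancy, $g$-measures.

## 1 Introduction

A chaotic map with invariant density $f$ can serve as a generator of samples from $f$. Improving on Bosq [3], Lardjane [10] showed that for smooth conjugates of the $r$-adic maps, the Parzen–Rosenblatt estimator has the quadratic risk $O(n^{-4/5})$ of independent sampling. Dedecker and Merlevède [5] and Hang et al. [8] obtained i.i.d. rates, exactly or nearly, for much larger families of systems. In all these works, independent sampling is the standard to be matched.

A generator need not imitate independent sampling, however. Quasi-Monte Carlo points can make the same estimator converge faster [1]. Since the map is ours to choose, we ask: *among expanding maps with a prescribed invariant density, how fast can the estimator converge, and how smooth can a map be if it is to beat independent sampling?*

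The answer depends on the modulus of continuity of $T'$. Let $f$ be a positive $C^2$ density on the circle, and consider the expanding maps preserving $f$ for which this modulus is $O(|\log u|^{-\alpha})$. We prove the following.

* For $0<\alpha<1/2$ and $\varepsilon>0$, one such map is mixing and almost all its trajectories have discrepancy $O(n^{\alpha-1+\varepsilon})$. None has root mean square discrepancy $O(n^{\alpha-1-\varepsilon})$ (Theorem 5.1 and Corollary 3.1).
* If $f$ is not constant, the supremum of the attainable exponents for the integrated risk of the uniform-kernel estimator is $\max\{4/5,\,4(1-\alpha)/3\}$ (Theorem 6.1).

Since $n$ points always have discrepancy at least of order $1/n$, the typical trajectories of a $C^1$ expanding map can be almost as evenly spread as any sequence.

For the $r$-adic maps, the typical discrepancy is $n^{-1/2+o(1)}$ (Philipp [12]). Levin [11] reached $O(n^{-1}\log^2n)$, but such initial conditions form a null set. Umeno [15] obtained fast averages for special observables adapted to the map. Dwivedi et al. [6] reduced the discrepancy of i.i.d. points by online thinning; their rule consults the accumulated counts and does not define a map of the state space. We know of no earlier bound, in either direction, relating the discrepancy exponent to the regularity of an expanding map.

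We borrow the balancing of Haar coefficients from [6], and the passage from $g$-measures to $C^1$ maps from Quas [13]. Markers on a hierarchy of scales appear in Berger, Hoffman and Sidoravicius [2], and flipping marked digits is a classical device of symbolic dynamics [4]. Our lower bound combines the sum of squared variations of Johansson and Öberg [9] with an information inequality of Russo and Zou [14].

## 2 Preliminary results

Let $\mathbb T=\mathbb R/\mathbb Z$, with distance $|x-y|$. Let $f$ be a strictly positive $C^2$ probability density on $\mathbb T$, put $\mu=f\,dx$, and let $\phi$ be the distribution function, viewed as a diffeomorphism of $\mathbb T$. For $\alpha>0$, denote by $\mathcal C_\alpha(f)$ the class of $C^1$ maps $T$ of degree $r\ge2$, with $T'>0$, which preserve $\mu$ and satisfy, for some $C$,
$$|T'(x)-T'(y)|\le C\,\big|\log|x-y|\big|^{-\alpha}.$$

Put $q(y)=f(y)/(f(Ty)T'(y))$. Invariance means that $\sum_{Ty=x}q(y)=1$. Hence $\lambda=\max q<1$, and $S=\phi T\phi^{-1}$ preserves Lebesgue measure with $S'\ge1/\lambda$. The maps of [10] correspond to $S(x)=rx$.

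Let $x_0$ have law $\mu$ and $x_t=T^tx_0$. For bandwidths $h_n\in(0,1]$, set
$$f_n(x)=\frac{\#\{t<n:|x_t-x|\le h_n/2\}}{nh_n},\qquad \mathrm{MISE}_n=\mathbb E\int_{\mathbb T}(f_n-f)^2,$$
$$\Delta_n=\sup_{B\text{ arc}}\Big|\frac{\#\{t<n:x_t\in B\}}n-\mu(B)\Big| .$$

It is convenient to reverse time. Let $(X_t)_{t\in\mathbb Z}$ be stationary with marginal $\mu$ and $X_{t-1}=TX_t$, and put $\mathcal F_t=\sigma(X_t)$. Given $\mathcal F_{t-1}$, the point $X_t$ is the preimage $y$ of $X_{t-1}$ with probability $q(y)$. Cut the circle at a fixed point of $T$, and let $a_t$ be the index of the branch containing $X_t$.

**Lemma 2.1** *Let $0<\alpha<1/2$ and $T\in\mathcal C_\alpha(f)$. The mutual information satisfies $I(X_0;a_1,\dots,a_m)\le Cm^{1-2\alpha}$. Moreover, as $D\to\infty$, uniformly in $t\ge1$ and in arcs $B$ of length $O(1/D)$,*
$$\mathbb P(X_t\in B\mid\mathcal F_0)\le C\lambda^{t/2}+D^{-1+o(1)}.\tag{1}$$

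**Proof.** Changing $X_0$ while keeping $a_1,\dots,a_t$ moves $X_t$ by at most $C\lambda^t$, and $\log q(X_t)$ by at most $Ct^{-\alpha}$. The relative entropy between the laws of $(a_1,\dots,a_m)$ for two values of $X_0$ is therefore at most $C\sum_{t\le m}t^{-2\alpha}$. The first bound follows by convexity.

Likewise, conditioning on $X_0$ multiplies the probability of $(a_1,\dots,a_t)$ by at most $\exp(Ct^{1-\alpha})$. So the left side of (1) is at most $C\exp(Ct^{1-\alpha})(D^{-1}+\lambda^t)$. This proves (1) for $t\le L=\lceil2\log D/|\log\lambda|\rceil$. For larger $t$, condition on $\mathcal F_{t-L}$. ■

We use three standard inequalities.

**(A)** Partition $\mathbb T$ into $D$ equal arcs $B$. A trigonometric polynomial $P$ of degree at most $2D$ satisfies $\sum_B\sup_B|P|^2\le CD\|P\|_2^2$ (the large sieve). By duality, $\sum_{|j|\le2D}|\hat\rho(j)|^2\le CD\max_B\rho(B)$ for every probability measure $\rho$.

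**(B)** If $\mathbb Ee^{\langle M,v\rangle}\le e^{\sigma^2\|v\|^2}$ for all $v$ in a Euclidean space, then $|\mathbb E\langle M,V\rangle|\le2\sigma\,(I(M;V)\,\mathbb E\|V\|^2)^{1/2}$. This is the Donsker–Varadhan inequality applied to $s\langle M,V\rangle-s^2\sigma^2\|V\|^2$, as in [14].

**(C)** A martingale $Z$ started at $0$, with increments bounded by $b$ and total conditional variance at most $V$, satisfies $\mathbb P(|Z|>s(b+\sqrt V))\le2e^{-cs}$ for $s\ge1$ (Freedman [7]).

## 3 Some inequalities

By Lemma 2.1, the past holds only $O(m^{1-2\alpha})$ bits of information about the next $m$ steps. We show that the system therefore cannot correct the fluctuations of more than about $m^{1-2\alpha}$ Fourier coefficients.

**Theorem 3.1** *Let $0<\alpha<1/2$, $T\in\mathcal C_\alpha(f)$ and $\eta>0$. For $n$ a power of two, put $D=\lfloor n^{1-2\alpha}\rfloor$, and let $\mathcal N$ be a set of $(1-o(1))D$ integers in $[D,2D)$. For all large $n$, there is a power of two $m\in[\sqrt D,n]$ such that*
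$$W_m:=\sum_{j\in\mathcal N}\operatorname{Var}\Big(\sum_{t<m}e^{2\pi ijx_t}\Big)>D^2m^{2\alpha}n^{-\eta}.$$

**Proof.** We may take $\eta$ small. Suppose that the conclusion fails along a subsequence. View $\zeta_t=(e^{2\pi ijX_t})_{j\in\mathcal N}$ as a real Euclidean vector, and put $\xi_t=\zeta_t-\mathbb E[\zeta_t\mid\mathcal F_{t-1}]$.

The kernel $k(z)=\sum_{j\in\mathcal N}\cos2\pi jz$ is bounded by $D$, and is $o(D)$ at each $z\ne0$. Since $\max q<1$, dominated convergence gives $\mathbb E\|\xi_t\|^2\ge cD$. Splitting $[1,n]$ dyadically,
$$\mathbb E\Big\langle\sum_{t=1}^n\xi_t,\sum_{t=1}^n\zeta_t\Big\rangle=n\,\mathbb E\|\xi_0\|^2+\sum_{m=1,2,4,\dots,n/2}\frac n{2m}\,Q_m,$$
where $Q_m=\mathbb E\langle M,\sum_{t=1}^m\zeta_t\rangle$ and $M=\sum_{-m<t\le0}\xi_t$. The left side is at most $\sqrt{nDW_n}=o(nD)$. We reach a contradiction by proving that $\sum_m|Q_m|/m=o(D)$. Put $\epsilon=\eta/4$.

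*Bounded $m$.* The term $Q_m$ is a finite combination of expectations of $k(y-X_u)$, with bounded weights, where $Ty=X_{t-1}$ and $u>t$. The equality $y=X_u$ makes $X_u$ preperiodic, which has probability zero. Hence $Q_m=o(D)$.

*The range $m\le D^{1-\epsilon}$.* By (A) and (1), $\|\sum_{t=1}^m\mathbb E[\zeta_t\mid\mathcal F_0]\|\le C\sqrt D+mD^{o(1)}$. Since $\mathbb E\|M\|^2\le mD$,
$$|Q_m|/(mD)\le Cm^{-1/2}+D^{o(1)}\sqrt{m/D}.$$
The sum over $m_0<m\le D^{1-\epsilon}$ is thus at most $Cm_0^{-1/2}+o(1)$.

*The range $m>D^{1-\epsilon}$.* Recompute $X_1,\dots,X_m$ from a fixed value of $X_0$, keeping $a_1,\dots,a_m$. This changes $\sum_{t=1}^m\zeta_t$ by $O(\sqrt D\log D)$, hence $Q_m$ by $O(D\sqrt m\log D)$. The new sum, centred, is a function $V$ of $a_1,\dots,a_m$ with $\mathbb E\|V\|^2\le CD^2m^{2\alpha}n^{-\eta}$.

Stop the martingale $M$ before, for one of the $D$ arcs $B$, the number of times with $X_{t-1}\in TB$ exceeds $mD^{2\epsilon-1}$. Call the result $M'$. By (1) and Chernoff's bound in each residue class modulo $L$, we have $M'=M$ outside an event of probability $O(\exp(-D^{\epsilon/2}))$.

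For a vector $v$, we have $\langle\zeta_t,v\rangle=P(X_t)$, where $P$ is a trigonometric polynomial with $\|P\|_2\le\|v\|$. The increment $\langle\xi_t,v\rangle$ has the predictable bound $2\max_{Ty=X_{t-1}}|P(y)|$. By (A), the squares of these bounds add up to at most $CmD^{2\epsilon}\|v\|^2$ before stopping. By Azuma's inequality, (B) applies to $M'$ with $\sigma^2=CmD^{2\epsilon}$. With Lemma 2.1, it gives
$$|\mathbb E\langle M',V\rangle|\le CD^\epsilon\big(m\cdot m^{1-2\alpha}\cdot D^2m^{2\alpha}n^{-\eta}\big)^{1/2}\le CmD\,n^{-\eta/4}.$$
This range has $O(\log n)$ values of $m$, so it contributes $o(D)$. Letting $m_0\to\infty$ ends the proof. ■

**Corollary 3.1** *If $0<\alpha<1/2$ and $\alpha'<\alpha$, no $T\in\mathcal C_\alpha(f)$ satisfies $\mathbb E\Delta_n^2=O(n^{2\alpha'-2})$.*

**Proof.** Take $\mathcal N=[D,2D)\cap\mathbb Z$. Parseval's identity for the difference between the empirical and true distribution functions gives $W_m\le CD^2m^2\,\mathbb E\Delta_m^2$. The assumed bound would then contradict Theorem 3.1. ■

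## 4 Construction of the system

We start from fair coin tosses $\omega\in\{\pm1\}^{\mathbb Z}$ and resample sparser and sparser sets of digits. Each stage cancels the fluctuations of word counts left by the preceding stages, and creates smaller ones. The limit will be the itinerary of our map.

**Parameters.** Fix $0<\alpha<a<1/2$ and $0<\delta\le\min(\alpha,a-\alpha)/100$. Put $\theta=1/(1-2a)$ and
$$\ell_g=\lceil(1+\delta)^g\rceil,\quad G_g=2^{\ell_g},\quad R_g=\lceil G_g^\delta\rceil,\quad M_g=\lceil G_g^{\theta(2+1/\delta)}\rceil,\quad\gamma_g=G_g^{-\alpha}.$$
Choose an integer $J$ such that $M_g^{10}\le R_{g+J}$ for all large $g$, and put $K_g=\lceil\ell_{g+J}/\delta\rceil+1$.

Only the stages $g>g_0$ will act. Put $\Gamma=G_{g_0+1}$ and $\gamma=\sum_{g>g_0}\gamma_g$. In Sections 4 and 5, constants depend only on $\alpha,a,\delta$, and $o(1)$ refers to $g_0\to\infty$, uniformly in $g$. We take $g_0$ large. For stages at bounded distance, the $\ell_g$ and $K_g$ are comparable, and the $G_g$ are bounded by powers of each other.

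**Words.** For a word $w$ of length $|w|=l\ge0$, put
$$\psi_w(t)=\mathbb I\{(\omega_{t-1},\dots,\omega_{t-l})=w\}\,\omega_{t-l-1},\qquad y_w(t)=\omega_t\psi_w(t).$$
We add a word $*$ of length $0$, with $\psi_*=1$. Under the uniform measure the $\psi_w(t)$ are orthogonal, with squared norms $2^{-|w|}$.

Stage $g>g_0$ *handles* $w$ if $|w|\le\ell_g/\delta$. It then uses the window length and threshold
$$m=m_g(w)=\lceil(\Gamma G_g2^{|w|})^\theta\rceil\in[G_g,M_g],\qquad\tau_g(w)=\Gamma m^{a-1+5\delta}.$$

**Slots.** A *break* is an occurrence of $+-+$. Let $P_g$ be the $\ell_g^2$-th prime. A site $s$ is a *candidate of stage $g$* if it carries the following marker:

* there are breaks on $[s-K_g-3,s-K_g-1]$ and on $[s+K_g+1,s+K_g+3]$;
* the digits at $s+P_g,s+2P_g,\dots,s+\ell_gP_g$ read $+\cdots+-$.

Write $\iota_s$ for the flip of the digit $s$. A candidate $s$ of stage $g$ is a *slot*, written $s\in\mathcal S_g$, if two further conditions hold.

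1. For $|g'-g|\le3J$, no candidate $s'$ of stage $g'$ with $(g',s')\ne(g,s)$ lies within distance $R_{\min(g,g')}$ of $s$.
2. For $|g'-g|\le6J$, the flip $\iota_s$ leaves the set of candidates of stage $g'$ unchanged.

The *context* $\sigma_s$ is the list of the $\omega_{s+j}$ with $1\le|j|\le K_g$.

**Lemma 4.1** *Flipping any set of slots of stage $i$ preserves the candidates of stage $g$ for $|g-i|\le6J$, and preserves $\mathcal S_g$ for $|g-i|\le3J$.*

**Proof.** A marker of stage $g$ has diameter $O(\ell_g^4)\ll R_i$, so it contains at most one flipped site. The first claim follows from condition 2, and it shows that condition 1 is preserved. At a site $s$ satisfying condition 1, condition 2 involves only nearby digits other than $\omega_s$. None of them is flipped. ■

**Cut-offs.** These will make the derivative of the map continuous. Put $[\omega]_t=\sum_{j\ge0}2^{-j-2}(1+\omega_{t-j})\in[0,1]$. Cut $(\omega_t,\omega_{t-1},\dots)$ into blocks of length $m$. If exactly $k\le\infty$ initial blocks are constant, with binary values $\epsilon_1,\epsilon_2,\dots\in\{0,1\}$, set $c_t=\sum_{i\le k}\epsilon_i2^{-i}+2^{-k-1}$. This is a Cantor function of $[\omega]_t$. Define
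$$\chi_m(s)=\min_{s-2m\le t\le s}2\min(c_t,1-c_t).$$
We have $\chi_m(s)=1$ unless there is a run of length $m$ in $[s-3m,s]$. Also $\chi_m(s)=0$ if $[\omega]_t\in\{0,1\}$ for some $t\in[s-2m,s]$. A digit flanked by the two breaks of a stage-$g$ marker has no effect on $\chi_m$ when $m\ge2K_g+7$, because every block containing it contains a break.

**One stage.** Let $\omega^g=\omega^{g_0}$ be i.i.d. uniform for $g\le g_0$, and let $\nu_g$ denote the law of $\omega^g$. Suppose the stages before $g$ are defined, and let $w$ be handled at stage $g$.

Put $y'_{g,w}(t)=0$ if $[t-|w|-1,t]$ contains a candidate of a stage in $[g,g+2J]$, and $y'_{g,w}(t)=y_w(t)$ otherwise. With $m=m_g(w)$, set
$$(F_gy)(s)=\frac1m\sum_{k=1}^my(s-5R_g-k),\qquad u_{g,w}=F_g\Big(y'_{g,w}-\int y'_{g,w}\,d\nu_{g-1}\Big).$$
Let $\hat u_{g,w}(s)$ be $\chi_m(s)$ times the projection of $u_{g,w}(s)$ onto $[-\tau_g(w),\tau_g(w)]$. Define
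$$p_{g,s}=\frac{\Lambda}{1+\Lambda},\qquad\Lambda=\prod_{g_0<i<g}\ \prod_{s'\in\mathbb Z}\frac{\varphi_{i,s'}\circ\iota_s}{\varphi_{i,s'}},\tag{2}$$
$$\pi_g(\sigma)=\int\mathbb I\{0\in\mathcal S_g,\ \sigma_0=\sigma\}\,p_{g,0}\,d\nu_{g-1},$$
$$b_{g,s}=-\frac1{4^{K_g}\pi_g(\sigma_s)}\sum_{w\text{ handled}}2^{|w|}\psi_w(s)\,\hat u_{g,w}(s).$$
For $s\in\mathcal S_g$, put
$$\kappa_{g,s}=\tfrac12\,p_{g,s}(\gamma_g-\omega_sb_{g,s}),\qquad\varphi_{g,s}=1+p_{g,s}\,\omega_sb_{g,s}.$$
For other $s$, put $\kappa_{g,s}=0$ and $\varphi_{g,s}=1$.

Let the $U_{g,s}$ be independent uniform variables on $[0,1]$. We obtain $\omega^g$ from $\omega^{g-1}$ by flipping all sites $s$ with $U_{g,s}<\kappa_{g,s}(\omega^{g-1})$.

Call $s$ *loose* if $U_{g,s}\le\gamma_g$ for some $g>g_0$. We shall see that $\kappa_{g,s}\le\gamma_g$, so only loose sites ever change. This gives a bound that we use repeatedly.

**(P)** If $\omega^g$ has prescribed digits at $k$ sites, then each of these sites is loose or had that digit initially. These $k$ events are independent, each of probability at most $\frac12+\gamma$.

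Call a function *$\rho$-local at $s$* if it ignores the digits after $s+\rho$, and also the digits preceding any break that ends by time $s-\rho$. The next two lemmas are proved together by induction on $g$. Lemma 4.2 at stage $g$ uses only earlier stages.

**Lemma 4.2** *For every context $\sigma$, we have $4^{K_g}\pi_g(\sigma)\ge G_g^{-1-\delta}$.*

At each site, at most two $\psi_w$ of a given length are non-zero. Since $\Gamma G_g2^{|w|}\le m^{1-2a}$, Lemma 4.2 gives
$$\big|\text{contribution of one length to }b_{g,s}\big|\le G_g^{-\delta}m^{-\alpha},\qquad|b_{g,s}|\le\gamma_g/2.\tag{3}$$
In particular, $0\le\kappa_{g,s}\le\gamma_g$.

**Lemma 4.3**

*(a) The functions $\varphi_{g,s}$ and $\kappa_{g,s}$ are $3M_g$-local, ignore the digits after $s+2R_g$, and have exponentially decaying dependence on remote digits. On $\{s\in\mathcal S_g\}$, $p_{g,s}$ equals an $(R_{g-J}/2)$-local function.*

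*(b) The function $\varphi_{g,s}$ is unchanged by flipping slots of a stage in $(g,g+2J]$.*

*(c) Performing stage $g$ only on $[-N,N]$ produces the law $\prod_{|s|\le N}\varphi_{g,s}\cdot\nu_{g-1}$.*

*(d) Under $\nu_g$, the conditional probability of the digit $-\omega_s$ at $s$, given all other digits, is $p_{g+1,s}$.*

**Proof of Lemma 4.3.** Let $s\in\mathcal S_g$. By (b) for earlier stages, only the stages $i\le g-2J$ contribute to (2). By (a) for these stages and the break following $s$, only the sites with $|s'-s|\le4M_{g-2J}$ contribute. So $p_{g,s}$ is $8M_{g-2J}$-local. The rest of (a) follows from the definitions.

Now flip slots of a stage in $[g,g+2J]$. Lemma 4.1 shows that $\mathcal S_g$ and all the $y'_{g,w}$ are unchanged. The cut-offs are unchanged as well. By condition 1, any flipped site other than $s$ is more than $R_g$ away from the slot $s$, and it is followed by a break. It therefore affects neither $\sigma_s$ nor $p_{g,s}$. This proves (b). It also shows that, at a slot, $b_{g,s}$ ignores all the digits at slots of stage $g$.

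Each factor $\varphi_{i,s'}$ with $i\le g-2J$ involves at most one slot of stage $g$, by locality. By (d) for $\nu_{g-1}$, the digits at the slots in $[-N,N]$ are therefore independent given $\mathcal S_g$ and all remaining digits. If $p_\pm$ are the probabilities at one slot, the random flip replaces $p_+$ by
$$p_+-\tfrac12p_+p_-(\gamma_g-b_{g,s})+\tfrac12p_-p_+(\gamma_g+b_{g,s})=p_+(1+p_-b_{g,s}).$$
This proves (c). Letting $N\to\infty$ gives (d), since the products of ratios converge uniformly. ■

**Proof of Lemma 4.2.** Write $K=K_g$, and let $Q$ consist of $[-K,K]$ and the sites of the stage-$g$ marker at $0$. Let $E_\pm$ be the event that $\omega^{g_0}$ shows this marker, the context $\sigma$ and the digit $\pm$ at $0$, and that no site of $Q\cup[-6K,6K]$ is loose. Then
$$\mathbb P(E_+)=\mathbb P(E_-)\ge4^{-K}G_g^{-1-o(1)}.$$
Let $\nu_\pm$ be the law of $(\omega^{g-1}_t)_{t\ne0}$ given $E_\pm$. The event $A=\{0\in\mathcal S_g\}$ does not involve $\omega_0$. Given the other digits, $p_{g,0}$ has mean $2p_+p_-\ge\min(p_+,p_-)$. Hence
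$$\pi_g(\sigma)\ge\mathbb P(E_+)\big(\nu_+(A)-\|\nu_+-\nu_-\|_{TV}\big).$$
We show that the bracket is $1-o(1)$.

Progressions of distinct stages $g'\le g+6J$ and $g$ share at most one site. Two overlapping progressions of stage $g$ carry incompatible signs. So any other candidate $(g',s')$ with $|g'-g|\le6J$ requires at least $\ell_{g'}-2$ prescribed digits outside $Q$, or is impossible. This holds whatever the value of $\omega_0$. Conditions 1 and 2 involve at most $3R_{g'}$ positions for each $g'$. By (P), $\nu_+(A)=1-o(1)$.

Next, couple the two conditioned constructions stage by stage, trying to keep them equal off $0$. Suppose stage $i<g$ receives $\omega$ and $\iota_0\omega$. The flip probabilities agree for $s<-2R_i$, and no flip is allowed in $[-6K,6K]$. At most ten sites of $[-2R_i,2R_i]$ are slots for one of the two sequences, and they cost at most $10\gamma_i$.

For $s>\max(2R_i,6K)$, the slot status, the context and, at a slot, $p_{i,s}$ agree. The cut-offs also agree: those with $m\ge2K+7$ ignore $\omega_0$, and the others are shielded by the break at $K+1$. Only the $u_{i,w}(s)$ can differ.

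The flip alters $y'_{i,w}(t)$ only for $|t|\le G_i^{o(1)}$. For each length $l$, the total alteration, summed over $t$ and over $|w|=l$, is at most $G_i^{o(1)}$. Let $m$ be the window for this length. Let $N_l$ be the maximum, over $|w|=l$, of the number of stage-$i$ candidates $s\in(6K,2m]$ with $\psi_w(s)\ne0$.

The progression and the word of such a candidate meet $Q$ in at most two sites. By (P), the candidate forces an event of probability at most $2^{-l}G_i^{-1+o(1)}$. These events are independent at distance $2\ell_i^4$. Chernoff's bound in each residue class gives $\mathbb EN_l\le m2^{-l}G_i^{-1+o(1)}$. Summing over the slots under consideration, the differences $\Delta b_{i,s}$ satisfy
$$\mathbb E\sum_s(\Delta b_{i,s})^2\le G_i^{2+2\delta+o(1)}\sum_l\frac{4^l}{m^2}\,\mathbb EN_l\le G_i^{2\delta+o(1)}\sum_l\frac{G_i2^l}m\le\gamma_i^2.$$

At these slots, $\kappa_{i,s}\ge p_{i,s}\gamma_i/4$ and $|\Delta\kappa_{i,s}|=p_{i,s}|\Delta b_{i,s}|/2$. By Pinsker's inequality, the two vectors of independent flips are at total variation distance at most $C(\sum_s(\Delta b_{i,s})^2/\gamma_i)^{1/2}$. Thus $\|\nu_+-\nu_-\|_{TV}\le C\sum_{i>g_0}\gamma_i^{1/2}=o(1)$. ■

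Each digit is almost surely flipped only finitely often. Let $\omega^\infty$ be the limit. It is a factor of an i.i.d. process, so its law $\nu$ is stationary and mixing.

**Lemma 4.4** *Let $\Phi$ be the distribution function of $[\omega^\infty]_0$. Then $\Phi$ is a homeomorphism, and $S(x)=\Phi(2\Phi^{-1}(x)\bmod1)$ defines a mixing map in $\mathcal C_\alpha(1)$.*

**Proof.** Write $\operatorname{var}_k$ for the largest change caused by modifying digits at least $k$ steps in the past. We first show by induction that
$$\operatorname{var}_k\varphi_{g,s}\le G_g^{-\delta/2}k^{-\alpha}.$$
For $k\le4R_g$, this follows from $|\varphi_{g,s}-1|\le\gamma_g$. For larger $k$, the slot status and the context are fixed. By (3), one length changes $b_{g,s}$ by at most $CG_g^{-\delta}m^{-\alpha}2^{-k/m}\le CG_g^{-\delta}k^{-\alpha}$, since only the cut-off reads beyond $2m$ steps. There are $O(\ell_g)$ lengths. Finally, $p_{g,s}$ changes by at most $CR_gk^{-\alpha}$, by (2) and the induction hypothesis, and it is multiplied by $|b_{g,s}|\le\gamma_g$.

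Let $q_g$ be the conditional probability of $\omega_t$ given its past under $\nu_g$, so that $q_{g_0}=1/2$. Put $\rho=2R_g$ and
$$H_t=\mathbb E_{\nu_{g-1}}\Big[\prod_{t-\rho<s\le t}\varphi_{g,s}\ \Big|\ \omega_{\le t}\Big],$$
computed with the kernel $q_{g-1}$. Condition the density in Lemma 4.3(c) on $\omega_{\le t}$. The factors with $s>t$ integrate to $1$, and those with $s\le t-\rho$ are known. Letting $N\to\infty$, we obtain the continuous version
$$q_g=q_{g-1}\,\varphi_{g,t-\rho}\,H_t/H_{t-1}.\tag{4}$$

At most three factors in $H_t$ differ from $1$. Hence $|H_t-1|\le C\gamma_g$ and, for $k>2\rho$,
$$\operatorname{var}_kH_t\le C\operatorname{var}_{k-\rho}\varphi_{g,s}+C\gamma_g\,\rho\operatorname{var}_kq_{g-1}.$$
By induction, $q_g/q_{g-1}=1+O(\gamma_g)$ and $\operatorname{var}_k(q_g/q_{g-1})\le CG_g^{-\delta/2}k^{-\alpha}$. So $q_g$ converges uniformly to the conditional probability $q$ of $\nu$, with $1/3\le q\le2/3$ and $\operatorname{var}_kq\le k^{-\alpha}$.

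Call two sequences *twins* if they agree after some time $t_0$, and up to time $t_0$ read $\cdots++-$ and $\cdots--+$ respectively. They have the same cut-offs, and $\chi_m(s)=0$ when $t_0>s-2m$. If a cut-off at $s$ is non-zero, the other ingredients of its term agree for the twins; for $p_{g,s}$, this follows by induction from (2). Thus every $\varphi_{g,s}$ agrees on twins.

By (4), $q$ agrees on twins at times $t>t_0$. At time $t_0$, and for a constant past, all the factors involved equal $1$, so $q=1/2$. Therefore $q(\omega_0\mid\omega_{<0})$ is a continuous function of $[\omega]_0\in\mathbb T$.

Since $1/3\le q\le2/3$, the function $\Phi$ is a homeomorphism. As $[\omega]_{t-1}=2[\omega]_t\bmod1$, the map $S$ preserves Lebesgue measure and is mixing. Its inverse branches are primitives of $q$, so $S$ is $C^1$ with $S'(\Phi([\omega]_0))=1/q(\omega_0\mid\omega_{<0})$. Cylinders of order $k$ have length at least $3^{-k}$. Two points within $3^{-k}$ thus lie in equal or adjacent cylinders, and their values of $S'$ differ by $O(k^{-\alpha})$. ■

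## 5 Discrepancy of the trajectories

Call a quantity *negligible* at stage $g$ if it is at most $\exp(-G_g^c)$ for a constant $c>0$. This notion is insensitive to factors polynomial in $G_g$ and to bounded changes of $g$. Let $\mathcal G_t$ be generated by the $\omega^{g_0}_s$ and $U_{i,s}$ with $s\le t$. By Lemma 4.3(a), $\omega^g_t$ is $\mathcal G_{t+3R_g}$-measurable.

**Lemma 5.1** *Let $j\le g-J$. Outside an event of negligible probability, a function of $\omega^j$ which is $2R_g$-local at $t$ equals a function of the independent variables attached to $[t-3R_g,t+3R_g]$.*

**Proof.** Outside such an event, every subinterval of length $M_{g-J}$ contains an initial break with no loose site. These breaks persist at all stages. Each stage up to $j$ then reads at most $4M_{g-J}$ sites on either side. There are fewer than $M_{g-J}$ such stages, and $5M_{g-J}^2\le R_g$. ■

Fix a word $w$ of length $l$, and drop it from the notation. Write $y^g$ for $y_w$ evaluated at $\omega^g$, and use a bar for centring. Evaluated at $\omega^{g-1}$, put
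$$z^g=y_w-y'_{g,w},\qquad v^g=u_g-\hat u_g.$$
If stage $g$ does not handle $w$, set $F_g$, $z^g$, $u_g$, $\hat u_g$ and $v^g$ equal to zero. Define $e^g$ by
$$\bar y^g=(1-F_g)\,\bar y^{g-1}+v^g+e^g.\tag{5}$$
Thus $v^g$ is the truncation error and $e^g$ is the new noise. Consider the property
$$\mathbb P(v^g(0)\ne0)\le M_{g+2J}^{-2}.\tag{$H_g$}$$

**Lemma 5.2** *Let $g>g_0$ and $l<K_g$, and let $I$ be an interval with $|I|\le M_{g+J}$. Outside an event of negligible probability,*
$$\Big|\sum_I\bar y^{g-J}\Big|\le G_g^{2\delta}\big(1+\sqrt{|I|2^{-l}}\big),\qquad\Big|\sum_I\bar z^g\Big|\le G_g^{2\delta}\big(1+\sqrt{|I|2^{-l}/G_g}\big).$$
*If $(H_g)$ holds, the second bound also holds for $e^g$.*

**Proof.** Let $Y(s)$ be the coefficient of $\omega_s$ in the multilinear expression $\sum_ty_w(t)$. It is a function of the context $\sigma_s$. Put $d(s)=(\omega^g_s-\omega^{g-1}_s)Y(s)$. Since slots are far apart,
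$$\sum_I(y^g-y^{g-1})=\sum_Id+O(K_g).$$

Each of $y^{g-J}(t)$, $z^g(t)$ and $d(t)$ is $O(K_g)$ and $\mathcal G_{t+4R_g}$-measurable. By (P), given $\mathcal G_{t-4R_g}$, the first is non-zero with probability at most $2^{-l}G_g^{o(1)}$, and the other two with probability at most $2^{-l}G_g^{-1+o(1)}$. Apply (C), with $s=G_g^{\delta/2}$, in each residue class modulo $8R_g$. This gives the required bounds, with $G_g^{3\delta/2+o(1)}$ in place of $G_g^{2\delta}$, for the three sequences centred by their conditional means given $\mathcal G_{t-4R_g}$. It remains to identify these means.

By Lemma 4.1 and condition 1, the stages in $(g-J,g)$ do not alter $z^g$ or $\mathcal S_g$. Nor do they alter the digit, the context or the value $p_{g,s}$ at a slot. All these quantities are therefore $2R_g$-local functions of $\omega^{g-J}$, and Lemma 5.1 applies. In particular, the conditional means of $y^{g-J}$ and $z^g$ equal their expectations, up to errors negligible in $L^1$.

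Averaging $d(s)$ over $U_{g,s}$ gives
$$\mathbb I\{s\in\mathcal S_g\}\,Y(s)\,p_{g,s}\,(b_{g,s}-\gamma_g\omega_s).$$
The term in $\gamma_g$ has mean zero, because $p_+p_--p_-p_+=0$. The variables $u_{g,w'}(s)$ are $\mathcal G_{s-4R_g}$-measurable, and by (P) the cut-offs equal $1$ outside a negligible event. By the definition of $\pi_g$, up to an error negligible in $L^1$,
$$\mathbb E[d(s)\mid\mathcal G_{s-4R_g}]=-\sum_{w'\text{ handled}}2^{|w'|}\,\hat u_{g,w'}(s)\ 4^{-K_g}\sum_\sigma\psi_{w'}(\sigma)Y(\sigma).$$
The uniform average of $Y$ over the digits after $s$ is $\psi_w(s)$, since each $y_w(t)$ with $t>s$ contains the factor $\omega_t$. By orthogonality, the right side is $-\hat u_g(s)$. In particular, it vanishes if $w$ is not handled.

As $\mathbb Eu_g=0$, it follows that $\mathbb Ey^g-\mathbb Ey^{g-1}=\mathbb Ev^g$ up to a negligible error. Under $(H_g)$, this is $O(M_{g+2J}^{-2})$. The identity
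$$e^g=(y^g-y^{g-1}+\hat u_g)-(\mathbb Ey^g-\mathbb Ey^{g-1})+F_g\bar z^g$$
now gives the last assertion. ■

**Lemma 5.3** *Property $(H_g)$ holds for all $g>g_0$ and all words. If stage $g$ handles $w$, then outside an event of probability at most $M_{g+2J}^{-2}$, every interval $I\subset[-3M_g,0]$ of length $n\le m_g(w)$ satisfies*
$$\Big|\sum_I\bar y^{g-1}\Big|\le2\Gamma n^a(G_g2^l)^{4\delta}.$$

**Proof.** We use induction on $g$, and may assume that stage $g$ handles $w$. Put $\Pi_j=\prod_{j<i<g}(1-F_i)$. Iterating (5) gives $\bar y^{g-1}=A^g+V^g$, where
$$A^g=\Pi_{g-J}\,\bar y^{g-J}+\sum_{g-J<j<g}\Pi_je^j,\qquad V^g=\sum_{g-J<j<g}\Pi_jv^j.$$
Discarding a negligible event, we may use Lemma 5.2 simultaneously for the stages in $(g-2J,g]$ and all relevant intervals in $[-CM_g,0]$. For $e^j$ we need only $j<g$, so the induction hypothesis suffices.

*The term $A^g$.* Consider its summand of index $j$, and let $i\le g$ be the first stage after $j$ that handles $w$. The filters $1-F$ commute, and each at most doubles a uniform bound on sums over intervals of length $n$.

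If $i<g$, a sum of $(1-F_i)e$ over $I$ is an average of differences $\sum_Ie-\sum_{I-k}e$ with $k\le2m_i$. Each difference reduces to two sums over intervals of length at most $n'=\min(n,2m_i)$. If $i=g$, then $n=n'$ already. In both cases,
$$n'2^{-l}\le Cn^{2a}m_i^{1-2a}2^{-l}\le Cn^{2a}\,\Gamma G_i.$$
Now one of the following holds.

* $i=g_0+1$, and then $G_i=\Gamma$.
* $i=j+1$, and then $G_i\le2G_jG_g^\delta$.
* Stage $i-1>g_0$ does not handle $w$, and then $G_i\le2G_g^\delta2^{\delta l}$.

For the summand $j=g-J$, the factor $1/G_j$ is missing from Lemma 5.2, but $G_j\le G_g^\delta$. In every case we obtain
$$\Big|\sum_IA^g\Big|\le\Gamma n^a(G_g2^l)^{4\delta}.\tag{6}$$
Taking $n=m_g(w)$, and using Lemma 5.2 for $\bar z^g$, we get $|F_g(A^g-\bar z^g)|\le\tau_g/2$. Since $u_g=F_g(A^g-\bar z^g)+F_gV^g$, and the cut-offs equal $1$ outside a negligible event,
$$|v^g|\le|F_gV^g|,\qquad v^g=0\ \text{ wherever }\ |F_gV^g|\le\tau_g/2.\tag{7}$$

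*The term $V^g$.* The same argument gives (7) at each stage in $(g-J,g)$ that handles $w$. Each $F_i$ is a contraction in $\ell^1$. Substituting (7) at most $J$ times,
$$\sum_{t=-3M_g}^0|V^g(t)|\le C\sum_{g-2J<j\le g-J}\#\{t\in[-CM_g,0]:v^j(t)\ne0\}.$$
By Lemma 5.1, outside a negligible event, the events $\{v^j(t)\ne0\}$ agree with events that are independent at mutual distance greater than $6R_g$. By $(H_j)$, each has probability at most $2M_g^{-2}$.

If more than $7NR_g$ of them occur, then $N$ mutually distant ones occur. This has probability at most $(C/M_g)^N$, which is below $M_{g+2J}^{-3}$ for a large constant $N$.

Hence $\sum|V^g|\le CR_g$ outside an event of total probability at most $M_{g+2J}^{-2}$. There, $|F_gV^g(0)|\le CR_g/m_g(w)\le\tau_g/2$. So (7) proves $(H_g)$, and (6) proves the stated bound. ■

**Theorem 5.1** *Let $0<\alpha<1/2$ and $\varepsilon>0$. There is a mixing map $T\in\mathcal C_\alpha(f)$ of degree two such that*
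$$\mu\big(\Delta_n>n^{\alpha-1+\varepsilon}\big)=O(n^{-2}).$$
*In particular, $\Delta_n=O(n^{\alpha-1+\varepsilon})$ in quadratic mean and for almost every initial condition.*

**Proof.** Choose $a$ and $\delta$ with $a+50\delta\le\alpha+\varepsilon$, and put $T=\phi^{-1}S\phi$, with $S$ from Lemma 4.4. Its discrepancy is that of $[\omega^\infty]_0,\dots,[\omega^\infty]_{1-n}$ with respect to their common law.

For large $n$, let $k=\lceil2\log_2n\rceil$, and let $g$ be the first stage with $G_g\ge n^8$. Then $G_g\le n^9$, and stage $g$ handles all words of length at most $k$. By (P), a given digit is changed at stage $g$ or later with probability $O(n^{-5})$. Lemma 5.3 therefore shows the following for $\omega^\infty$. With probability $1-O(n^{-2})$, all centred sums of the $y_w$ with $|w|\le k$, over intervals of length $n$ in $[-n-k,0]$, are $O(\Gamma n^{a+44\delta})$.

The indicator of a word $(\epsilon_1,\dots,\epsilon_{k'})$, with $k'\le k$, is $2^{-k'}\prod_i(1+\epsilon_i\omega_i)$. Group its monomials by their first and last indices. This writes it as a constant plus at most $k^2$ shifted functions $y_w$, with coefficients bounded by $1$.

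Finally, an interval $[0,x)$ is a union of at most $k$ dyadic intervals of order at most $k$, together with part of one dyadic interval of order $k$. The last one has probability at most $(2/3)^k\le1/n$. Hence $n\Delta_n=O(\Gamma k^3n^{a+44\delta})$, which is at most $n^{a+50\delta}$ for large $n$. The almost sure statement follows from the Borel–Cantelli lemma. ■

## 6 Invariant density estimation

**Theorem 6.1** *Let $f$ be a strictly positive, non-constant $C^2$ density on $\mathbb T$, and let $\alpha>0$. The supremum of the $\beta$ for which some $T\in\mathcal C_\alpha(f)$ and some deterministic bandwidths give $\mathrm{MISE}_n=O(n^{-\beta})$ is*
$$\max\Big\{\frac45,\ \frac{4(1-\alpha)}3\Big\}.$$
*If $\alpha<2/5$, every smaller exponent is also attained by $\sup_x|f_n(x)-f(x)|^2$, in mean and almost surely, with a mixing map.*

**Proof.** The map $\phi^{-1}(2\phi\bmod1)$ belongs to every $\mathcal C_\alpha(f)$. Lardjane [10, Corollary 3.1] shows that $|\mu(B\cap T^{-k}B)-\mu(B)^2|\le4\mu(B)2^{-k}$ for intervals $B$. So the variance of $f_n(x)$ is $O(1/nh_n)$, uniformly in $x$, and $\beta=4/5$ is attained.

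For $\alpha<2/5$, take the map of Theorem 5.1. We have
$$\sup_x|f_n(x)-f(x)|\le Ch_n^2+\Delta_n/h_n.$$
The choice $h_n=n^{-(1-\alpha-\varepsilon)/3}$ gives the exponent $4(1-\alpha-\varepsilon)/3$, in mean and almost surely.

For the converse, the classes decrease as $\alpha$ grows, so we may assume $\alpha\le2/5$. Suppose that $\mathrm{MISE}_n=O(n^{-\beta})$ with $\beta>4(1-\alpha)/3$. Then also $\beta>2\alpha$. Put $s(u)=\sin(\pi u)/(\pi u)$. By Parseval's identity,
$$\mathrm{MISE}_m=\sum_j|\hat f(j)|^2\big(1-s(jh_m)\big)^2+\frac1{m^2}\sum_js(jh_m)^2\operatorname{Var}\Big(\sum_{t<m}e^{2\pi ijx_t}\Big).$$
Since $f$ is not constant, the first sum is at least $ch_m^4$. Hence $h_m=O(m^{-\beta/4})$.

Take $n$ and $D$ as in Theorem 3.1. Remove from $[D,2D)$ every $j$ for which, for some power of two $m\in[\sqrt D,n]$, the number $jh_m$ lies within $(\log n)^{-2}$ of a positive integer. Each $m$ removes $O(D((\log n)^{-2}+h_m))$ values, so the remaining set $\mathcal N$ has $(1-o(1))D$ elements. On this set,
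$$s(jh_m)^{-2}\le C(\log n)^4(1+D^2h_m^2).$$
Therefore, for all these $m$,
$$W_m\le C(\log n)^4\big(m^{2-\beta}+D^2m^{2-3\beta/2}\big).$$
Divide by $D^2m^{2\alpha}$. The first term in the bracket becomes $O(n^{2\alpha-\beta}+D^{-2})$. The second becomes a negative power of $m\ge\sqrt D$, because $2-3\beta/2<2\alpha$. Thus $W_m\le D^2m^{2\alpha}n^{-\eta}$ for some $\eta>0$ and all large $n$, contradicting Theorem 3.1. ■

In deterministic terms, the gain for $\alpha<2/5$ requires no choice of initial condition. By Birkhoff's theorem, along almost every trajectory of the map of Theorem 5.1, the starting times whose next $n$ observations have discrepancy above $n^{\alpha-1+\varepsilon}$ have frequency $O(n^{-2})$. When $\alpha<1/4$, the squared error can even be $o(1/n)$, although $f$ is only assumed twice continuously differentiable.

Conversely, once $T'$ has modulus $O(|\log u|^{-2/5})$, and in particular when $T'$ is Hölder continuous, the exponent $4/5$ of [10] cannot be improved by any choice of map or of deterministic bandwidths. This statement concerns the estimator $f_n$, and does not restrict procedures that first reconstruct the map. We do not know whether the supremum in Theorem 6.1 is attained when $\alpha<2/5$.
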